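# Contrastive Learning under Imbalanced Data Need Not Converge: From Feature Leakage to Perpetual Neuron Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning theory describes contrastive training as a process that ends with each neuron resting on fixed features. Liao et al. (2026) give such a description for imbalanced data and a Transformer-MLP encoder, assuming orthogonal and independent features. We determine how much overlap between features this description tolerates, in a version of their model with one dominant feature per sample. Let $\kappa$ measure the leakage between a majority and a minority feature, $\delta$ their imbalance, and $\beta=\widetilde\Theta(d^{-1/2})$ the relative bias of the neurons. A specialized network stays specialized if $\kappa\le\beta/4$. Its neurons mix but never change sign if $\kappa\delta\ll\beta\ll\kappa$. If $\kappa\delta\gg\beta$, every neuron rotates forever, with an explicit period, while the loss remains within $o(1)$ of optimal. For linear encoders with small overlaps, we prove convergence to a rigid rotation from every full-rank initialization.

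## 1 Introduction

Contrastive learning trains an encoder to match two views of a sample against many negatives. It is common to differentiate the loss through the anchor only and to treat the other embeddings as constants (He et al., 2020). The neuron-level theory of Wen and Li (2021) uses this stop-gradient, as does its extension to imbalanced data by Liao et al. (2026).

Theorem 3.1 of Liao et al. makes two assertions. The time-averaged loss is small, and between steps $T_3=d^{1.01}/\eta$ and $T_4=d^{1.99}/\eta$ each neuron stays aligned with a fixed set of features. Imbalance affects the size and number of specialized neurons, but not the fact that they settle.

Exact orthogonality and independence are idealizations, since rare concepts often resemble common ones. One would expect a small overlap merely to displace the final weights. We show that it can keep them from settling at all, and we find the order of the overlap at which this happens. The paper makes three **contributions**.

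**First, we construct imbalanced data on which every neuron rotates forever.** For any fixed imbalance, a leakage of size $\mathrm{polylog}(d)/\sqrt d$ suffices. The width is any polynomial, the query and key matrices are arbitrary, and at least $\log^2 d$ turns occur between $T_3$ and $T_4$.

**Second, we prove matching stability results.** Purity is lost at $\kappa\asymp\beta$, and rotation begins at $\kappa\delta\asymp\beta$. In particular, balanced data with the same leakage do not rotate.

**Third, we show that rotation does not require a special starting point.** For linear encoders and any fixed pattern of small overlaps, we determine the long-time behavior from every full-rank initialization.

### 1.1 Related Work

**Data Imbalance in Contrastive Learning:** Wen and Li (2021) and Liao et al. (2026) are closest to our setting, and we take the encoder, loss and parameter scales from them. Nguyen et al. (2026) characterize optimal representations under imbalance. The motion found here takes place among nearly optimal representations, so a study of minimizers does not detect it.

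**Stop-Gradient Dynamics:** For non-contrastive learning, Ponce et al. (2025) prove that stop-gradient updates are generally not gradients of any function. They observe non-convergence experimentally, but in their linear model the equilibria are generically stable. Arbel et al. (2026) find a Lyapunov function for a self-distillation flow. To our knowledge, no earlier work proves that stop-gradient InfoNCE training fails to converge on an open set of initializations.

**Drift and Cycling:** Non-gradient vector fields with a continuous symmetry typically drift along group orbits (Field, 1980; Krupa, 1990). Rotation caused by one population chasing another is the chiral phase of Fruchart et al. (2021), and we borrow that picture. The new points are that frequency imbalance supplies the non-reciprocal force, and that the ReLU bias, which breaks the symmetry, resists it up to a threshold. The motion is deterministic, unlike the noise-driven drift of Pashakhanloo and Koulakov (2023). Good time averages with cycling iterates are also familiar from games (Mertikopoulos et al., 2018).

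## 2 Problem Formulation and Algorithm

**Model Architecture: Transformer-MLP.** An input $X$ consists of $L=O(1)$ tokens $x^{(r)}\in\mathbb R^{d_1}$. The encoder is $f=(h_1,\dots,h_m)$, where

$$h_i(X)=\frac1L\sum_{r=1}^L \mathrm{BReLU}_{b_i}\Big(\Big\langle w_i,\sum_{r'}A_{rr'}(X)\,x^{(r')}\Big\rangle\Big),\qquad b_i=\beta\|w_i\|. \tag{1}$$

Here $\mathrm{BReLU}_b(z)=\mathrm{ReLU}(z-b)-\mathrm{ReLU}(-z-b)$, and the $A_{rr'}(X)$ are softmax attention weights. The value matrix is the identity. The query and key matrices may change arbitrarily between steps, so they may be trained or frozen.

**Contrastive Learning Framework.** An anchor $X$ is compared with a set $\mathfrak B$ of keys, consisting of a positive $Y$ and $N$ negatives. Let $\ell(X')\propto e^{\langle f(X),f(X')\rangle}$ be the softmax weights on $\mathfrak B$. The InfoNCE loss is $\mathbb E[-\log \ell(Y)]$.

**Training Algorithm.** With gradients stopped at the keys, the descent direction is

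$$G_i=\mathbb E\big[r_i\nabla_{w_i}h_i(X)\big],\qquad r_i=h_i(Y)-\sum_{X'\in\mathfrak B}\ell(X')h_i(X'), \tag{2}$$

where the bias is not differentiated. Each step performs

$$w_i\leftarrow(1-\eta\lambda)w_i+\eta(G_i+e_i),\qquad \|e_i\|\le d^{-3}\|w_i\|.$$

The arbitrary term $e_i$ allows for sampling error. We measure time by $t=\eta\lambda n$, where $n$ counts steps, and interpolate the weights linearly.

This is the unpruned update of Liao et al., with their temperature $\tau$ and token sum normalized away. The substitution is $w\to Lw/\sqrt\tau$, $\eta\to L^2\eta$, $\lambda\to\lambda/L^2$.

## 3 Theoretical Analysis

### 3.1 Key Insights of the Findings

**(K1). Leakage attracts symmetrically.** Once magnitudes settle, the gradient from each feature balances weight decay, whatever its frequency. Leakage therefore pulls each of two embeddings toward the other with the same strength $\kappa$.

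**(K2). Negatives repel asymmetrically.** Only anchors receive gradients, and a minority anchor meets its partner among the negatives more often than a majority anchor does. The two repulsions settle at $(1+\delta)\kappa$ and $(1-\delta)\kappa$. The majority embedding then pursues the minority embedding, which retreats at the same speed.

**(K3). The bias acts as friction.** A neuron receives no gradient from inputs that fail to activate it. This creates a barrier of order $\beta$, which the net force $\kappa\delta$ must overcome.

### 3.2 Assumptions

**Data Model.** Let $d$ be even and let $M_1,\dots,M_d\in\mathbb R^{d_1}$ be orthonormal. Group the features into pairs $\{1,2\},\{3,4\},\dots$, and write $\bar j$ for the partner of $j$. Limits are taken as $d\to\infty$.

Assumption 3.1 gives each sample one dominant feature and a faint trace of its partner.

**Assumption 3.1 (Sparse coding with leakage).** Odd features have frequency $p_j=(1+\delta)/d$ and even features have frequency $p_j=(1-\delta)/d$, where $\delta\ge0$ is bounded away from 1. A *type* $(j,s)\in[d]\times\{\pm1\}$ has probability $p_j/2$. A view of that type has tokens

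$$x^{(r)}=s(M_j+\zeta M_{\bar j})+\xi^{(r)},\qquad \zeta\sim\mathrm{Unif}[0,\kappa],\quad \xi^{(r)}\sim\mathcal N(0,\sigma^2I),$$

with $\zeta$ and the noise vectors independent. A positive pair consists of two independent views of one random type. Negatives are views of independent types.

Assumption 3.2 takes the noise, weight decay and bias on the scales used by Liao et al.

**Assumption 3.2 (Scales).** We have $\sigma^2=\Theta(\sqrt{\log d}/d)$, $\eta\le1$, and $\lambda=\Theta(d^{-\gamma})$ for a fixed $\gamma\in[1.01,1.49]$. Also $N\ge d^3$ and $m,N,d_1\le\mathrm{poly}(d)$. Finally, $\beta\ge \log^2 d/\sqrt d$ and $\beta,\kappa\le\mathrm{polylog}(d)/\sqrt d$.

Assumption 3.3 grants that feature learning has already succeeded. Put $\Lambda=\log(2/\lambda)$, the squared magnitude that training maintains by Lemma 3.1 below.

**Assumption 3.3 (Specialized start).** At time 0, each $w_i$ is nonzero and lies within distance $\beta\|w_i\|/10$ of the line through some feature $M_{j(i)}$. For every $j$, $\big|\sum_{i:j(i)=j}\|w_i\|^2-\Lambda\big|\le1/2$.

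We state results for the pair $\{1,2\}$. They hold for all pairs simultaneously.

| Notation | Meaning |
|---|---|
| $I$ | Neurons with $j(i)\in\{1,2\}$ |
| $a_j=M_j+\frac\kappa2M_{\bar j}$ | Mean token of type $(j,+)$ |
| $u_i,v_i\in\mathbb R^2$ | $u_{ij}=\langle w_i,M_j\rangle$ and $v_{ij}=\langle w_i,a_j\rangle$ |
| $w_i^\perp$ | Part of $w_i$ orthogonal to $M_1,M_2$ |
| $K=\sum_{i\in I}v_iv_i^\top$ | Gram matrix of the two embeddings |
| $c=K_{12}/\sqrt{K_{11}K_{22}}$ | Their cosine |
| $\psi=\arccos\frac1{2\gamma}$ | Their limiting angle |

### 3.3 Formal Theoretical Results

#### 3.3.1 The Transformer-MLP Encoder

Throughout this subsection, Assumptions 3.1–3.3 hold, $d$ is large, and either $\kappa\le\beta/4$ or $\kappa/\beta\to\infty$. Lemma 3.1 shows that the magnitudes settle and the loss stays nearly optimal.

**Lemma 3.1 (Stage 1).** For all $t\ge0$ and $i\in I$,

$$\|w_i^\perp\|\le\beta\|v_i\|/8,\qquad |K_{jj}-\Lambda|\le0.6e^{-t}+O(d^{-0.01}).$$

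At all times the InfoNCE loss is within $o(1)$ of its infimum over all encoders.

Lemma 3.2 shows that a vanishing overlap of inputs becomes a constant overlap of embeddings. Both lemmas are proved in Appendix C.

**Lemma 3.2 (Stage 2).** If $\kappa/\beta\to\infty$, there is $t_2=O(1/\kappa)$ such that for all $t\ge t_2$,

$$\sinh K_{12}=d\,(\kappa+O(\beta)),\qquad c=\cos\psi+o(1).$$

The Gram matrix is now essentially fixed. The main theorem, proved in Appendix D, describes the neurons.

**Theorem 3.1 (Stage 3: Purity, Confinement or Rotation).**

(a) If $\kappa\le\beta/4$, every $w_i$ stays forever within distance $\beta\|w_i\|$ of the line through $M_{j(i)}$.

(b) If $\kappa/\beta\to\infty$ and $\kappa\delta/\beta\to0$, then $v_{i1}$ and $v_{i2}$ never change sign, for any $i\in I$. At each $t\ge t_2$, some $i\in I$ is mixed, with $u_{i1}u_{i2}\ge\|w_i\|^2/7$.

(c) If $\kappa\delta/\beta\to\infty$, put $\omega=\kappa\delta\sin\psi$. After time $t_2$, every $u_i$ with $i\in I$ winds around the origin forever, and each turn takes time $(1+o(1))2\pi/\omega$. Uniformly in $t\ge t_2$ and $\phi\in[0,2\pi]$,

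$$u_i(t+\phi/\omega)=\frac1{\sin\psi}\begin{pmatrix}\sin(\psi-\phi)&\sin\phi\\-\sin\phi&\sin(\psi+\phi)\end{pmatrix}u_i(t)+o(\|u_i(t)\|). \tag{3}$$

The rotation has a downstream effect. Let $I(j)$ be the neurons of the pair containing $j$. Define the *prototype probe of time $t$* to output the $j$ that maximizes $\big|\sum_{i\in I(j)}\langle w_i(t),M_j\rangle h_i(X)\big|$.

**Corollary 3.1.** In case (c), let $t\ge t_2$. On the encoder at time $t$, this probe returns the dominant feature with probability $1-o(1)$. On the encoder at time $t+\pi/(2\omega)$, the same probe returns the partner feature with probability $1-o(1)$.

**Remark 1:** In case (c), each neuron aligns in turn with $M_1,-M_2,-M_1,M_2$. Stage 2 and each turn take $o(1/(\eta\lambda\beta))=o(T_4/\log^2d)$ steps. So the fixed assignment of neurons to features on $[T_3,T_4]$ cannot be extended to these data, even if fixed mixtures are allowed. For fixed $\delta>0$, parts (a) and (c) show that the tolerable leakage has order exactly $\beta$.

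**Remark 2:** Suppose a fixed fraction of the smallest neurons is masked at each step, and masked neurons output zero in (2). They then decay at rate $1+o(1)$, whereas the other neurons shrink at rate at most $2/3+o(1)$ (Appendix C). Hence, if the survivors satisfy Assumption 3.3, the mask never changes and Theorem 3.1 applies to them.

#### 3.3.2 Linear Encoders from Arbitrary Initialization

Now fix $d$, frequencies $p_j$ summing to 1, and $0<\lambda<\min_jp_j$. Let $A=[a_1,\dots,a_d]$ satisfy $A^\top A=I+\kappa S$, where $S$ is a fixed symmetric matrix with zero diagonal. Both views equal $\pm a_j$, with probability $p_j/2$ for each sign.

Take $f(x)=Wx$, which is the zero-bias encoder, and let $N\to\infty$ and $\eta\to0$. Training becomes $\dot w_i=G_i/\lambda-w_i$. Define $\Lambda_j>0$ and $Z_j$ by

$$Z_j=1-p_j+p_j\cosh\Lambda_j,\qquad p_j\sinh\Lambda_j=(1-\lambda/p_j)Z_j.$$

Theorem 3.2, proved in Appendix E, gives the long-time behavior.

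**Theorem 3.2 (Global Convergence to a Rotation).** For all sufficiently small $\kappa\ge0$, there are a positive definite $K_\kappa$ and an antisymmetric $\Omega$ with the following properties.

(a) For every width and every $W(0)$ such that $W(0)A$ has rank $d$, there is a matrix $Q$ with orthonormal columns such that $W(t)A-Qe^{t\Omega}K_\kappa^{1/2}\to0$ exponentially fast.

(b) As $\kappa\to0$,
$$\Omega_{jk}=\kappa S_{jk}\frac{\sqrt{\Lambda_j\Lambda_k}\,(Z_k-Z_j)}{\Lambda_jZ_j+\Lambda_kZ_k}+O(\kappa^2).$$

(c) Suppose $\max_jp_j\le1/2$, and $S_{jk}\ne0$ for some $j,k$ with $p_j\neq p_k$. For all small $\kappa>0$, none of the trajectories in (a) converges. Without the stop-gradient, every trajectory converges.

**Remark 3:** Gaussian initialization of any scale meets the rank condition almost surely when $m\ge d$. Without a bias, arbitrarily small overlap and imbalance are enough for rotation.

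## 4 Limitation

Our samples have one dominant feature, of frequency $\Theta(1/d)$. Liao et al. use independent features of frequency $\Theta(\log\log d/d)$, so our results limit extensions of their theorem and do not contradict it in that setting. Theorem 3.1 starts from a specialized network, uses many negatives, and leaves open the constants in both thresholds. It does not cover pruning that masks only the logits. We report no experiments.

## 5 Conclusion

With a stop-gradient, imbalance can decide whether neurons converge at all. In the model studied here, they rotate once the product of leakage and imbalance is much larger than the bias, and they remain confined when it is much smaller. The loss is nearly optimal in both cases, so a loss guarantee cannot certify that neurons keep their features.

## A Overview of the Appendix and Proof Sketch

Appendix B computes the update to accuracy $o(\beta)$ on a region of admissible states. Appendix C shows that training never leaves this region, and removes the fast changes of magnitude by normalizing the embeddings. Appendix D studies the remaining planar motion. Rotation requires only accuracy $O(\beta)$, while confinement uses the exact terms of order $\beta$. Appendix E is independent of the others and rests on a Lyapunov function for the Gram matrix.

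## B Notations and Lemmas

**Notations.** All error terms are uniform over neurons, pairs and times. Write $\{j,k\}=\{1,2\}$, $\delta_1=\delta$, $\delta_2=-\delta$, and

$$\varepsilon=\kappa+\beta,\qquad g_j=K_{jj}-\Lambda,\qquad y=\frac{\sinh K_{12}}d,\qquad \nu_j=\frac1{1+p_je^{g_j}/\lambda}.$$

Assumption 3.2 gives

$$\sigma\log d=o(\beta),\qquad \varepsilon d^{-0.01}=o(\beta),\qquad \frac{\varepsilon^2\log d}{d\lambda}=o(\beta). \tag{4}$$

**Definition B.1.** A state is *admissible* if, for every pair and each of its neurons, $v_i\neq0$, $\|w_i^\perp\|\le\beta\|v_i\|/4$, $|g_j|\le1$ and $|y|\le2\varepsilon$.

At such a state, $\|w_i\|=(1+O(\varepsilon))\|v_i\|$, $\sum_{i\in I}\|v_i\|^2=O(\log d)$ and $\nu_j=\Theta(d\lambda)$.

**Typical Batches.** Call a batch typical if two conditions hold:

- $|\langle w_i,\xi\rangle|\le\sigma\log d\,\|w_i\|$ for every neuron and every noise vector.
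- Each type $(j,s)$ occurs $(1+O(\log d/d))Np_j/2$ times among the negatives.

By Gaussian and Chernoff bounds, this fails with probability $e^{-\Omega(\log^2d)}$. The loss and $\|r_i\nabla h_i\|/\|w_i\|$ have second moments at most $\mathrm{poly}(d)$. By Cauchy–Schwarz, conditioning on typicality changes the loss and $G_i/\|w_i\|$ by superpolynomially small amounts.

We condition on typicality from now on. Given their types, the views remain independent, and $\zeta$ remains uniform. The encoder is odd in $X$, so both signs of an anchor contribute equally to $G_i$.

Attention takes convex combinations of tokens. Thus, for $i\in I$, every pre-activation on a view of type $(j,+)$ equals

$$z_{ij}+o(\beta)\|v_i\|,\qquad z_{ij}=v_{ij}+(\zeta-\kappa/2)u_{ik}. \tag{5}$$

On views from other pairs, the pre-activations have size at most $(1/4+o(1))b_i$. Therefore

$$h_i=sv_{ij}+O(\varepsilon)\|v_i\|\ \text{ on type }(j,s),\qquad h_i=0,\ \nabla h_i=0\ \text{ on other pairs}. \tag{6}$$

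Let $\bar h_{ij}$ be the mean of $h_i$ over views of type $(j,+)$.

**Lemma B.1 (Mean residual).** At an admissible state, let $X$ have type $(j,+)$. There is $\bar q(X)=\nu_j(1+O(\varepsilon\log d))$ such that for all $i\in I$,

$$\mathbb E[r_i\mid X]=\bar q(X)\bar h_{ij}-\nu_j(1-\delta_j)y\,v_{ik}+O(\varepsilon^2\log d)\|v_i\|. \tag{7}$$

Moreover, the loss at this state is within $o(1)$ of the infimum over all encoders.

*Proof.* By (6), a key of type $(j',s)$ with $j'\in\{1,2\}$ has logit $sK_{jj'}+O(\varepsilon\log d)$. All other keys have logit zero. Up to factors $1+O(\varepsilon\log d)$, the sums of exponentiated logits, divided by $N$, are:

- $p_je^{g_j}/\lambda$ for type $(j,+)$;
- $p_ke^{\pm K_{12}}/2=O(\varepsilon)$ for types $(k,\pm)$;
- $O(1/d)$ for type $(j,-)$;
- $1$ for all other pairs together.

So the total softmax weight $q$ outside type $(j,+)$ is $\nu_j(1+O(\varepsilon\log d))$. Let $H$ be the softmax-weighted mean of $h_i$ within type $(j,+)$. Since $p_k\sinh K_{12}=(1-\delta_j)y$,

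$$r_i=h_i(Y)-H+qH-\nu_j(1-\delta_j)y\,v_{ik}+O(\varepsilon^2\log d)\|v_i\|.$$

Within this type, the weights are uniform up to factors $1+O(\varepsilon\log d)$, and the values differ by $O(\varepsilon)\|v_i\|$. Hence $H$ is within $O(\varepsilon^2\log d)\|v_i\|$ of the unweighted mean. Given $X$, both that mean and $h_i(Y)$ have expectation $\bar h_{ij}$. Also $(q-\nu_j)(H-\bar h_{ij})=O(\varepsilon^2\log d)\|v_i\|$. Taking expectations gives (7), with $\bar q(X)=\mathbb E[q\mid X]$.

For the loss, let $N_0$ count the negatives of the anchor's type. They are exchangeable with $Y$, so any encoder has $\mathbb E[\ell(Y)\mid N_0]\le1/(N_0+1)$. By Jensen's inequality its loss is at least $\mathbb E\log(N_0+1)$. This bound needs no typicality. Our encoder has $\ell(Y)=(1+o(1))/(N_0+1)$ on typical batches. ∎

**Lemma B.2 (Reduced dynamics).** As long as the trajectory is admissible, there are numbers $\alpha_j=e^{-g_j}+O(d^{-0.01})$, common to all $i\in I$, such that

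$$\dot w_i^\perp=-w_i^\perp+o(\beta)\|v_i\|, \tag{8}$$

$$\dot v_{ij}=-v_{ij}+\alpha_j\chi_{ij}\big[v_{ij}-\beta s_{ij}\|v_i\|-(1-\delta_j)y\,v_{ik}\big]+\kappa\alpha_kv_{ik}+o(\beta)\|v_i\|. \tag{9}$$

These hold for both one-sided derivatives. The coefficients $\chi_{ij}\in[0,1]$ and $s_{ij}\in[-1,1]$ satisfy:

- (P1) If $|v_{ij}|\ge2\varepsilon\|v_i\|$, then $\chi_{ij}=1$ and $s_{ij}=\operatorname{sign}v_{ij}$.
- (P2) If $\kappa\le\beta/4$ and $|v_{ij}|\le\beta\|v_i\|/2$, then $\chi_{ij}=0$.
- (P3) If $\kappa/\beta\to\infty$, then $1-\chi_{ij}\le(2+o(1))\beta/\kappa$, with equality when $v_{ij}=0$.
- (P4) If $v_{ij}\ge0$, then $s_{ij}\ge-o(1)$. If $v_{ij}=0$, then $s_{ij}=o(1)$.

*Proof.* First consider the beginning of a step, where $\dot w_i=-w_i+(G_i+e_i)/\lambda$. The term $e_i/\lambda$ is $o(\beta)\|v_i\|$.

Let $\chi_i(X)$ be the fraction of the $L$ pre-activations that exceed $b_i$ in absolute value. With expectations over type $(j,+)$, and clip denoting projection onto $[-1,1]$, define

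$$\chi_{ij}=\mathbb E\chi_i(X),\qquad s_{ij}=\mathbb E\,\mathrm{clip}(z_{ij}/b_i),\qquad \alpha_j=\frac{p_j}\lambda\mathbb E\bar q(X).$$

The estimate for $\alpha_j$ follows from $p_j\nu_j/\lambda=(e^{g_j}+\lambda/p_j)^{-1}$. Since $\mathrm{BReLU}_b(z)=z-b\,\mathrm{clip}(z/b)$, equation (5) gives

$$\bar h_{ij}=v_{ij}-\beta s_{ij}\|v_i\|+o(\beta)\|v_i\|.$$

Properties (P1) and (P2) follow directly from (5). If (P1) does not apply, then $|u_{ik}|=(1+o(1))\|v_i\|$. In that case $z_{ij}$ is uniform on an interval of length $(1+o(1))\kappa\|v_i\|$ centered at $v_{ij}$. The inactive interval is centered at zero and has length $(2+o(1))\beta\|v_i\|$, which gives (P3). For fixed $u_{ik}$ and $b_i$, the quantity $s_{ij}$ is odd, nondecreasing and $1/b_i$-Lipschitz in $v_{ij}$, which gives (P4).

By (6), only anchors from this pair contribute to $G_i$. For type $(j,+)$,

$$\nabla h_i(X)=\chi_i(X)(M_j+\zeta M_k)+\sum_r\pi_r(X)\xi^{(r)},\qquad \pi_r(X)\in[0,1].$$

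By (7), $|\mathbb E[r_i\mid X]|=O(\nu_j)\|v_i\|$. Testing against a unit vector shows that the noise sum contributes $O(\sigma)\|v_i\|$ to $G_i/\lambda$ in norm. The other term lies in the span of $M_1,M_2$. This proves (8).

For (9), take the inner product with $a_j$. Anchors of feature $j$ have $\langle M_j+\zeta M_k,a_j\rangle=1+O(\varepsilon^2)$. Furthermore,

$$\mathbb E[\bar q\chi_i]\,\bar h_{ij}=\mathbb E[\bar q]\,\chi_{ij}\bar h_{ij}+O(\varepsilon^2\log d)\|v_i\|,$$

because either $\chi_i\equiv1$ or $\bar h_{ij}=O(\varepsilon)\|v_i\|$. By (7) and (4), these anchors give the bracketed term in (9).

Anchors of feature $k$ have $\langle M_k+\zeta M_j,a_j\rangle=\zeta+\kappa/2$, with mean $\kappa$. For them, the same two cases give $\chi_i(X)\mathbb E[r_i\mid X]=\nu_k(v_{ik}+O(\varepsilon\log d)\|v_i\|)$. They contribute $\kappa\alpha_kv_{ik}+o(\beta)\|v_i\|$.

Finally, a step lasts time $O(d^{-1.01})$. During it, $w_i$ changes by $O(d^{-1.01})\|v_i\|$, $g_j$ by $O(d^{-1.01}\log d)$, and $y$ by $o(\beta)$. These changes fit within the error terms above, including those in the proofs of (P1)–(P4). The conclusions therefore hold throughout the step. ∎

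## C Proof of Lemmas 3.1 and 3.2

The initial state satisfies the admissibility inequalities strictly. We work on the maximal interval on which the trajectory is admissible, and show that they remain strict. That interval is then $[0,\infty)$.

**Magnitudes.** Write (9) as $\dot v_{ij}=(\alpha_j-1)v_{ij}+D_{ij}$. By (P1), $D_{ij}=O(\varepsilon)\|v_i\|$. Hence

$$\dot g_j=2K_{jj}\big(e^{-g_j}-1+O(d^{-0.01})\big).$$

For $|g|\le1$ we have $\operatorname{sign}(g)(e^{-g}-1)\le-|g|/2$. Since $K_{jj}\ge1$ and $|g_j(0)|\le0.6$, it follows that $|g_j(t)|\le0.6e^{-t}+O(d^{-0.01})$.

Also, $\frac d{dt}\log\|v_i\|\ge e^{-1}-1-o(1)\ge-2/3$, so $v_i$ never vanishes. By (8), the ratio $\varrho=\|w_i^\perp\|/\|v_i\|$ obeys $\dot\varrho\le-\varrho/3+o(\beta)$. It starts below $\beta/8$ and stays there. Only the constraint on $y$ remains to be checked.

**Small Leakage.** Let $\kappa\le\beta/4$ and $j=j(i)$. Now put $\varrho=v_{ik}/v_{ij}$, so that $|\varrho(0)|<\beta/4$. While $|\varrho|\le\beta/2$, (P2) gives $\chi_{ik}=0$, and (9) yields

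$$\dot\varrho=\alpha_j(\kappa-\varrho)+o(\beta).$$

Consequently,

$$|v_{ik}|\le\beta|v_{ij}|/3 \tag{10}$$

throughout. Then $K_{12}=O(\beta\log d)$ and $y=o(1/d)$, so the trajectory is admissible forever.

**Normalized Coordinates.** From now on let $\kappa/\beta\to\infty$. Put $U_{ij}=v_{ij}/\sqrt{K_{jj}}$ and $\widehat D_{ij}=D_{ij}/\sqrt{K_{jj}}$. Then $\sum_iU_{ij}^2=1$ and $c=\sum_iU_{i1}U_{i2}$. Because $\alpha_j$ is common to all neurons, the term $(\alpha_j-1)v_{ij}$ cancels exactly:

$$\dot U_{ij}=\widehat D_{ij}-U_{ij}\sum_{i'}U_{i'j}\widehat D_{i'j}, \tag{11}$$

$$\dot c=\sum_i\Gamma_i,\qquad \Gamma_i=\widehat D_{i1}(U_{i2}-cU_{i1})+\widehat D_{i2}(U_{i1}-cU_{i2}). \tag{12}$$

Both $c(0)$ and $\dot c$ are $O(\varepsilon)$. Up to time $t_1=\log d$ we therefore have $K_{12}=o(1)$ and $y=o(1/d)$.

For $t\ge t_1$, both $g_j$ and $\alpha_j-1$ are $O(d^{-0.01})$. Define $\hat y=\sinh(\Lambda c)/d$, an increasing function of $c$. By (4), $y=\hat y+o(\beta)$ and

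$$\widehat D_{ij}=\big[\kappa-\chi_{ij}(1-\delta_j)\hat y\big]U_{ik}-(1-\chi_{ij})U_{ij}-\beta\chi_{ij}s_{ij}\|U_i\|+o(\beta)\|U_i\|. \tag{13}$$

Let $E_j=\kappa-(1-\delta_j)\hat y$. By (P1) and (P3), $\widehat D_{ij}=E_jU_{ik}+O(\beta)\|U_i\|$. Substituting into (11) and (12) gives

$$\dot U_{ij}=E_j(U_{ik}-cU_{ij})+O(\beta)\|U_i\|, \tag{14}$$

$$\dot c=2(1-c^2)(\kappa-\hat y)+O(\beta). \tag{15}$$

**The Cosine.** Admissibility implies $|c|\le\frac1{2\gamma}+o(1)\le\frac12$. For a large constant $C$, equation (15) gives $\dot c\ge\kappa-\hat y$ when $\hat y\le\kappa-C\beta$, and $\dot c<0$ when $\hat y\ge\kappa+C\beta$. Thus $\hat y$ increases until it enters $[\kappa-C\beta,\kappa+C\beta]$, and it never leaves that interval. In particular $|y|<2\varepsilon$ forever. Together with Lemma B.1, this proves Lemma 3.1.

While $\hat y\le\kappa/2$ we have $\dot c\ge\kappa/2$, so this period lasts $O(1/\kappa)$. From then until entry,

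$$\dot{\hat y}\ge\Lambda\hat y\,\dot c\ge\tfrac12\Lambda\kappa(\kappa-\hat y).$$

Entry therefore takes a further time $O(\log(\kappa/\beta)/(\Lambda\kappa))=O(1/\kappa)$. Afterwards,

$$c=\frac{\log(d\kappa)+O(1)}\Lambda=\frac1{2\gamma}+o(1).$$

Since $t_1=o(1/\kappa)$, this proves Lemma 3.2. ∎

## D Proof of Theorem 3.1 and Corollary 3.1

### D.1 Proof of Theorem 3.1(a)

Let $j=j(i)$. By (10), $|u_{ik}|=|v_{ik}-\kappa u_{ij}/2|\le(1/3+1/8+o(1))\beta\|w_i\|$. Adding the bound on $w_i^\perp$ from Lemma 3.1 gives the claim. ∎

### D.2 Proof of Theorem 3.1(b)

Negating a neuron is a symmetry of training, so assume $v_{i,j(i)}(0)>0$. Since $\kappa\gg\beta$, both coordinates of $v_i(0)$ are then positive. They stay positive until $t_1$: at a first zero of $v_{ij}$, equation (9) would give $\dot v_{ij}=(\kappa\alpha_k-O(\beta))v_{ik}>0$.

We claim that for all $t\ge t_1$,

$$U_{ij}>0\ \text{ for all }i,j,\qquad \hat y<\kappa+1.9\beta.$$

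Suppose not, and consider left derivatives at the first time an equality occurs. Since $\kappa\delta=o(\beta)$, we may drop $\delta_j$ from (13).

*Case 1: some $U_{ij}=0$.* By (11), (13), (P3) and (P4),

$$\dot U_{ij}\ge\Big[\kappa-\Big(1-\frac{2\beta}\kappa\Big)(\kappa+1.9\beta)-o(\beta)\Big]\|U_i\|=(0.1-o(1))\beta\|U_i\|>0.$$

This is impossible at a first zero.

*Case 2: $\hat y=\kappa+1.9\beta$.* Here $c=\frac1{2\gamma}+o(1)\in[\frac13,\frac12]$. Call a neuron *interior* if both coordinates of $v_i$ are at least $2\varepsilon\|v_i\|$. For such a neuron, (P1) gives

$$\widehat D_{ij}=-\beta\big(1.9U_{ik}+\|U_i\|\big)+o(\beta)\|U_i\|.$$

It follows that

$$\begin{aligned}\Gamma_i/\beta&=-1.9\big(\|U_i\|^2-2cU_{i1}U_{i2}\big)-(1-c)\|U_i\|(U_{i1}+U_{i2})+o(\|U_i\|^2)\\&\le\big(-2.9(1-c)+o(1)\big)\|U_i\|^2\le(-1.45+o(1))\|U_i\|^2.\end{aligned}$$

Any other neuron has one small coordinate, say $U_{i2}=O(\varepsilon)\|U_i\|$. By (P1), $\widehat D_{i1}=-(1+o(1))\beta\|U_i\|$. By (P3), (P4) and $U_{i2}\ge0$, we have $\widehat D_{i2}\le(0.1+o(1))\beta\|U_i\|$. Hence

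$$\Gamma_i/\beta\le(c+0.1+o(1))\|U_i\|^2\le(0.6+o(1))\|U_i\|^2.$$

Let $\mu$ be the sum of $\|U_i\|^2$ over interior neurons. The sum over all of $I$ is 2. Since $c\le\mu/2+O(\varepsilon)$, we have $\mu\ge2/3-o(1)$. Therefore

$$\dot c/\beta\le-1.45\mu+0.6(2-\mu)+o(1)\le-\tfrac16+o(1)<0.$$

This is also impossible, so the signs never change.

Finally, Lemmas 3.1 and 3.2 give $\sum_Iu_{i1}u_{i2}\big/\sum_I\|w_i\|^2=\frac1{4\gamma}+o(1)>\frac17$ for $t\ge t_2$. Some neuron attains at least this ratio. ∎

### D.3 Proof of Theorem 3.1(c)

For $t\ge t_2$, Lemma 3.2 gives $E_j=\kappa\delta_j+O(\beta)$ and $c=\cos\psi+o(1)$. Since $\beta=o(\kappa\delta)$, equation (14) becomes

$$\dot U_i=\kappa\delta\big(RU_i+o(\|U_i\|)\big),\qquad R=\begin{pmatrix}-\cos\psi&1\\-1&\cos\psi\end{pmatrix}.$$

The polar angle $\vartheta$ of $U_i$ thus satisfies

$$\dot\vartheta=-\kappa\delta\big(1-\cos\psi\sin2\vartheta+o(1)\big)<0.$$

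The identity $\int_0^{2\pi}(1-\cos\psi\sin2\vartheta)^{-1}d\vartheta=2\pi/\sin\psi$ gives the duration of a turn.

Since $R^2=-\sin^2\psi\,I$, we have $e^{\phi R/\sin\psi}=\cos\phi\,I+(\sin\phi/\sin\psi)R$. This is the matrix in (3). Grönwall's inequality on an interval of length $2\pi/\omega$ proves (3) for $U_i$. Both conclusions transfer to $u_i=\sqrt\Lambda\,(U_i+o(\|U_i\|))$. ∎

### D.4 Proof of Corollary 3.1

By (6), with probability $1-o(1)$ the scores outside the input's pair vanish. For an input of feature $j$ encoded at time $t'$, the two remaining scores are, up to $o(\Lambda)$, the absolute values of row $j$ of $\sum_{i\in I}u_i(t')u_i(t)^\top$. For $t'=t$ and $t'=t+\pi/(2\omega)$, Lemma 3.2 and (3) show that this matrix equals, respectively,

$$\Lambda\begin{pmatrix}1&\cos\psi\\\cos\psi&1\end{pmatrix}+o(\Lambda),\qquad \Lambda\begin{pmatrix}0&\sin\psi\\-\sin\psi&0\end{pmatrix}+o(\Lambda).$$

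The first selects $j$ and the second selects $\bar j$. ∎

## E Proof of Theorem 3.2

**The Gram Equation.** Put $F=WA$ and $K=F^\top F$, with columns $K_j$. Let $\Phi(z)=\log\sum_kp_k\cosh z_k$. Its Hessian is positive definite, being the covariance of a distribution supported on all the signed basis vectors $\pm e_k$. In particular, $x\mapsto\partial_j\Phi(xe_j)$ increases from 0 to 1 on $[0,\infty)$, so $\Lambda_j$ is well defined.

For the anchor $a_j$, the softmax mean of the key embeddings is $F\nabla\Phi(K_j)$. Let $H(K)$ be the matrix whose $j$th column is $(p_j/\lambda)(e_j-\nabla\Phi(K_j))$. Then $\dot W=FH(K)A^\top-W$, and so

$$\dot F=FB(K),\qquad \dot K=KB+B^\top K,\qquad B(K)=H(K)(I+\kappa S)-I. \tag{16}$$

The matrix $H$ is bounded. Hence $F$ exists for all time and keeps its rank. For $K^*=\mathrm{diag}(\Lambda_j)$ we have $H(K^*)=I$.

**Global Attraction.** We use Stein's loss $V(K)=\mathrm{tr}\big((K^*)^{-1}K\big)-\log\det K$. On the positive definite cone it has compact sublevel sets, and $K^*$ is its unique minimizer. By (16),

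$$\tfrac12\dot V=\mathrm{tr}\big((K^*)^{-1}(K-K^*)B\big)=-\mathcal D(K)+O(\kappa)\|K-K^*\|_F,$$

where

$$\mathcal D(K)=\sum_j\frac{p_j}{\lambda\Lambda_j}\big\langle K_j-K_j^*,\ \nabla\Phi(K_j)-\nabla\Phi(K_j^*)\big\rangle.$$

By strict convexity, $\mathcal D(K)/\|K-K^*\|_F$ is positive and increases along rays from $K^*$. For each $r>0$, it is therefore at least some $c_r>0$ outside the ball of radius $r$ about $K^*$. For small enough $\kappa$, we get $\dot V\le-c_rr$ there.

Every trajectory consequently reaches this ball, after which $V$ never exceeds its maximum on the ball. The corresponding sublevel sets shrink to $K^*$ as $r\to0$. Thus, given any neighborhood of $K^*$, all trajectories eventually stay in it once $\kappa$ is small.

**Local Contraction.** The Hessian of $\Phi$ at $\Lambda_je_j$ is diagonal, with $k$th entry $p_k/Z_j$ for $k\ne j$. At $\kappa=0$, the linearization of the Gram equation at $K^*$ therefore acts entrywise. It multiplies each diagonal entry by a negative number, and entry $(j,k)$ by

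$$-\frac{p_jp_k}\lambda\Big(\frac{\Lambda_j}{Z_k}+\frac{\Lambda_k}{Z_j}\Big).$$

By continuity, the symmetric part of the Jacobian is uniformly negative definite on a fixed ball about $K^*$, for all small $\kappa$. The implicit function theorem gives an equilibrium $K_\kappa=K^*+O(\kappa)$ in that ball. Every trajectory eventually stays in the ball, so $K(t)\to K_\kappa$ exponentially fast.

**Proof of (a).** Let $B_\infty=B(K_\kappa)$. Stationarity means that $K_\kappa B_\infty$ is antisymmetric. Hence $\Omega=K_\kappa^{1/2}B_\infty K_\kappa^{-1/2}$ is antisymmetric, and $e^{tB_\infty}$ is bounded for $t\in\mathbb R$ and preserves the quadratic form $K_\kappa$.

The derivative of $Fe^{-tB_\infty}$ is $F(B-B_\infty)e^{-tB_\infty}$, which decays exponentially. So $Fe^{-tB_\infty}$ converges exponentially to some $F_\infty$ with $F_\infty^\top F_\infty=K_\kappa$. Take $Q=F_\infty K_\kappa^{-1/2}$.

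**Proof of (b).** For $j\ne k$, expansion at $K^*$ gives

$$(B_\infty)_{jk}=\kappa S_{jk}-\frac{p_jp_k}{\lambda Z_k}(K_\kappa)_{jk}+O(\kappa^2).$$

Because $K_\kappa$ is symmetric,

$$Z_k(B_\infty)_{jk}-Z_j(B_\infty)_{kj}=\kappa S_{jk}(Z_k-Z_j)+O(\kappa^2).$$

Since $B_\infty=O(\kappa)$, we also have $(B_\infty)_{jk}=\sqrt{\Lambda_k/\Lambda_j}\,\Omega_{jk}+O(\kappa^2)$. Substituting, and using $\Omega_{kj}=-\Omega_{jk}$, gives the formula.

**Proof of (c).** We show that $Z_j$ is a strictly increasing function of $p=p_j\in(\lambda,1/2]$. Put $z=1-1/Z_j$ and $\mu=1-\lambda/p$. The identity $\cosh^2-\sinh^2=1$ gives

$$z^2+2pz(1-z)=\mu^2.$$

Thus $z<\mu$, and $1-\mu^2=(1-z)(1+z-2pz)\ge1-z$. Differentiating in $p$,

$$\big(z(1-p)+p(1-z)\big)\frac{dz}{dp}=\frac{\mu(1-\mu)}p-z(1-z).$$

The right side is positive, because $z(1-z)<\mu(1-\mu^2)<2\mu(1-\mu)$. So $p_j\ne p_k$ implies $Z_j\neq Z_k$. By (b), $\Omega\ne0$ for small $\kappa>0$, and by (a), $W(t)$ does not converge.

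Without the stop-gradient, training is a time-rescaled gradient flow of

$$\sum_jp_j\big(\Phi(K_j)-K_{jj}\big)+\frac\lambda2\|W\|_F^2.$$

This function is real analytic. It is also coercive, since $\Phi(K_j)-K_{jj}\ge\log(p_j/2)$, so all its trajectories are bounded. Every bounded gradient trajectory of a real analytic function converges (Łojasiewicz, 1984). ∎
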